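\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcounter{rmnum}
\newenvironment{romannum}{\begin{list}{{\upshape(\roman{rmnum})}}{\usecounter{rmnum}\setlength{\leftmargin}{22pt}}}{\end{list}}

\newcommand{\ud}{\,\mathrm{d}}
\def\E{{\sf E}}
\def\P{{\sf P}}
\def\K{{\sf K}}
\def\KL{{\sf D}}
\def\MI{\mathbb{I}}
\def\clZ{\mathcal{Z}}
\def\clL{\mathcal{L}}
\def\clR{\mathcal{R}}
\def\clE{\mathcal{E}}
\def\clG{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\def\qed{\nobreak\hfill\mbox{\rule{1.3ex}{1.3ex}}}

\title{\LARGE\bf A Mean-Field Feedback Particle Filter for Multiple Target Tracking\\
with at Most Twice the Bayes Signal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends the consistency theorem of Yang, Huang and Mehta for the
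data association-feedback particle filter from one target to any number of
targets, and takes the true posterior as the benchmark. The model has $n$
independent scalar diffusions with smooth bounded coefficients. They are
observed through smooth bounded sensors on $M$ channels, whose contents start
in uniformly random order and are exchanged in pairs. The proposed filter,
analyzed in the mean-field limit, uses $nM$ single-target gain functions and
a doubly stochastic matrix of association probabilities.

For one target the filter is exact. For several targets, its mean-square error
in estimating the noise-free channel signals is at most twice that of the
Bayes filter, for all $n$ and $M$, all exchange rates and all time horizons.
The factor two is sharp for this filter. If the channels are interchangeable
and the exchange rate per channel, the sensor bound and the horizon are fixed,
then the relative entropy error of the target posteriors, summed over all
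targets, is bounded independently of $n$ and $M$.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

In surveillance, navigation and robotics, a sensor usually reports several
measurements without saying which object produced each of them~\cite{BSF}.
A tracking algorithm must then maintain two things:
\begin{romannum}
\item A distribution for the state of each target, and
\item Probabilities for the assignment of targets to measurements.
\end{romannum}
The Bayes filter couples the two, and the number of joint assignments grows
factorially with the number of targets. Practical filters break the coupling.
The question is how much accuracy is lost by doing so.

The feedback particle filter (FPF)~\cite{YMM} steers unweighted particles by a
gain times an innovation error; see~\cite{TM} for a survey and~\cite{PRS} for
well-posedness of the gain equation. Yang, Huang and Mehta~\cite{YHM} combined
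it with probabilistic data association. Their main theorem, and its
multivariable version in~\cite{YM}, concern a single target. They show that
the particle density obeys a modified Kushner-Stratonovich (K-S) equation.
That equation does not in general describe the posterior
(Remark~\ref{rem:KS}). For their multiple target filter, the JPDA-FPF, the
ratio of the error to the Bayes error can be arbitrarily large
(Sec.~\ref{sec:coal}).

Exactness can be recovered by treating each joint assignment as a mode of a
hybrid system and applying the interacting multiple model FPF of Yang, Blom and
Mehta~\cite{YBM}. For $n$ targets and $M$ measurements this takes
$M!/(M-n)!$ particle populations, each with a gain function on the joint state
space. Scalable methods such as Markov chain Monte Carlo~\cite{ORS} and belief
propagation~\cite{WL} have guarantees for the computation within one scan.
Those guarantees do not bound the loss from factorizing the posterior scan
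after scan.

Another line of work stores only a doubly stochastic matrix, and rescales its
rows and columns after each update. This was proposed for identity management
in~\cite{SGZ}; see also~\cite{BHT}. Helmbold and Warmuth~\cite{HW} proved regret
bounds for the same update in on-line learning of permutations, a problem with
no hidden target dynamics.

\smallskip

In this paper, we combine the mode-conditioned populations of~\cite{YBM} with a
continuous-time form of this rescaling. There is one population for each pair
of a target and a channel. We call the result the \emph{balanced JPDA-FPF}.
For scalar targets with smooth bounded coefficients and sensors, and an
association that starts uniformly and changes by pairwise exchanges, we prove
the following in the mean-field limit:
\begin{romannum}
\item The particles have the densities prescribed by the filter. For one
target these give the true posterior.
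\item For any number of targets, the mean-square error of the estimated
channel signals is at most twice the Bayes error. The constant is sharp for
this filter. No mixing, weak coupling or separation of targets is assumed.
\item For interchangeable channels and a fixed horizon, the mean relative
entropy error of the posterior is $O(1/n)$ per target.
\end{romannum}
The main result is (ii). To our knowledge, no constant-factor guarantee of this
kind was known for a data association filter with polynomially many
single-target components. Exactness for one target is, at the level of forward
equations, a case of~\cite{YBM}.

The filter is described in Sec.~\ref{sec:filter} and compared with the Bayes
filter in Sec.~\ref{sec:multi}. Two examples are worked out in
Sec.~\ref{sec:examples}. The proofs are collected in the Appendix.

\section{Feedback Particle Filter with Balanced Data Association}
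\label{sec:filter}

\subsection{Problem Statement, Assumptions and Notation}

We use the following notation:
\begin{romannum}
\item There are $M$ channels and $M$ objects. Objects $k=1,\dots,n$ are
targets, with states $X^k_t\in\mathbb{R}$. The other objects are clutter, and
for them $X^k_t\equiv0$.
\item Object $k$ occupies channel $A^k_t$, and $A_t=(A^1_t,\dots,A^M_t)$ is a
permutation. We write $\xi^k_t=(X^k_t,A^k_t)$ and $\xi=(\xi^1,\dots,\xi^M)$.
\item Object $k$ in channel $m$ produces the signal $h_{km}(X^k_t)$, with
$h_{km}\equiv0$ for clutter.
\end{romannum}
The processes are modeled as follows:
\begin{romannum}
\item Target $k$ has initial density $p^k_0$ and satisfies
$\ud X^k_t=a_k(X^k_t)\ud t+\sigma_k\ud B^k_t$. Its generator is $\clL_k$.
\item $A_0$ is uniform. The contents of channels $m\ne l$ are exchanged at rate
$\lambda_{ml}=\lambda_{lm}\ge0$, independently for different pairs. We set
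$\lambda_{mm}=0$.
\item With the noise intensity scaled to one, the observations are
\begin{equation}
\ud Z^m_t=H^m_t\ud t+\ud W^m_t,\qquad
H^m_t=\sum_k\ind{A^k_t=m}h_{km}(X^k_t).
\end{equation}
\end{romannum}
Here $B^k$ and $W$ are standard Wiener processes, and $X^1,\dots,X^n,A,W$ are
independent. Let $\clZ_t=\sigma(Z_s:s\le t)$. The conditional law of $\xi^k_t$
given $\clZ_t$ is denoted by $q^{*k}_t$, and its $x$-marginal by $p^{*k}_t$.

\smallskip
\noindent{\bf Assumption A1.} For $k\le n$, $\sigma_k>0$ and $p^k_0>0$. The
functions $a_k$, $h_{km}$, $p^k_0$ are smooth and bounded, with bounded
derivatives of every order. We fix $\kappa$ such that $|h_{km}|\le\kappa$ for
all $k,m$.
\smallskip

Both association models of~\cite{YHM} are special cases. The two-target model
is $n=M=2$. The single-target model has $n=1$, equal rates, and one extra
channel with $h_{1m}\equiv0$ that represents a missed detection.

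The filter keeps association probabilities $\beta^{km}_t$, and a density
$\rho^{km}_t$ for the state of target $k$ given that it occupies channel $m$.
Initially $\beta^{km}_0=1/M$ and $\rho^{km}_0=p^k_0$. For clutter,
$\rho^{km}_t$ is the point mass at $0$. The outputs of the filter are
\begin{equation}
q^k_t(\mathrm{d}x,m)=\beta^{km}_t\rho^{km}_t(\mathrm{d}x),\qquad
p^k_t=\sum_m\beta^{km}_t\rho^{km}_t,\qquad
\hat H^m_t=\sum_{k\le n}\beta^{km}_t\hat h^{km}_t,
\end{equation}
where $\hat h^{km}_t=\int h_{km}\ud\rho^{km}_t$. The innovation is
$\ud I^m_t=\ud Z^m_t-\hat H^m_t\ud t$. Time indices are often omitted.

\subsection{Association Probabilities}

For $n=1$ no targets compete for channels. Only the row $k=1$ is kept, and it
follows the usual Wonham-type equation
\begin{equation}
\ud\beta^{1m}=\sum_l\lambda_{ml}(\beta^{1l}-\beta^{1m})\ud t
+\beta^{1m}\big(\hat h^{1m}\ud I^m-\hat H\cdot\mathrm{d}I\big).
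\label{eq:beta1}
\end{equation}

For $n\ge2$ the $M\times M$ matrix $\beta$ is kept doubly stochastic. Given a
matrix $F$, let $\clR F$ be the matrix of the form $(b_k+b'_m)$ that minimizes
$\sum_{k,m}\beta^{km}(F_{km}-b_k-b'_m)^2$. It is found from the $2M$ normal
equations
\begin{equation}
\sum_m\beta^{km}(F-\clR F)_{km}=0,\qquad
\sum_k\beta^{km}(F-\clR F)_{km}=0 .
\label{eq:normal}
\end{equation}
Define matrices $\Delta^1,\dots,\Delta^M$ and $G$ by
\begin{equation}
\Delta^l_{km}=\ind{m=l}(\hat h^{km}-\hat H^m),\qquad
G_{km}=\sum_l\Big[\tfrac12(\clR\Delta^l)_{km}^2
-\Delta^l_{km}(\clR\Delta^l)_{km}\Big].
\label{eq:DG}
\end{equation}
The association filter is
\begin{equation}
\ud\beta^{km}=\sum_l\lambda_{ml}(\beta^{kl}-\beta^{km})\ud t
+\beta^{km}\Big[\sum_l(\Delta^l-\clR\Delta^l)_{km}\ud I^l
+(G-\clR G)_{km}\ud t\Big].
\label{eq:beta}
\end{equation}

\begin{remark}
By It\^o's rule, both \eqref{eq:beta1} and \eqref{eq:beta} can be written as
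\begin{equation}
\ud\log\beta^{km}=\sum_l\lambda_{ml}\Big(\frac{\beta^{kl}}{\beta^{km}}-1\Big)\ud t
+\hat h^{km}\ud Z^m-\tfrac12(\hat h^{km})^2\ud t-\ud S^{km},
\label{eq:logbeta}
\end{equation}
with $S^{km}_0=0$. For $n=1$,
$\ud S^{1m}=\hat H\cdot\mathrm{d}Z-\frac12|\hat H|^2\ud t$. For $n\ge2$,
\begin{equation}
\ud S^{km}=\hat H^m\ud Z^m-\tfrac12(\hat H^m)^2\ud t
+\sum_l(\clR\Delta^l)_{km}\ud I^l+(\clR G)_{km}\ud t ,
\label{eq:S}
\end{equation}
which is a row term plus a column term. Thus each entry is multiplied by its
own likelihood, and the rows and columns are then rescaled, as
in~\cite{SGZ,HW}.
\end{remark}

\subsection{Balanced Joint Probabilistic Data Association-Feedback Particle Filter}

For $k\le n$, the density $\rho=\rho^{km}$ is required to satisfy
\begin{equation}
\ud\rho=\clL_k^\dagger\rho\ud t
+\sum_l\lambda_{ml}\frac{\beta^{kl}}{\beta^{km}}(\rho^{kl}-\rho)\ud t
+(h_{km}-\hat h^{km})(\ud Z^m-\hat h^{km}\ud t)\rho .
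\label{eq:rho}
\end{equation}
It is realized by a population that listens to channel $m$ only. The
$i^{\text{th}}$ particle of population $(k,m)$ evolves as
\begin{equation}
\begin{aligned}
\ud\tilde X^i_t={}&a_k(\tilde X^i_t)\ud t+\sigma_k\ud\tilde B^i_t
+\K(\tilde X^i_t,t)\Big[\ud Z^m_t
-\tfrac12\big(h_{km}(\tilde X^i_t)+\hat h^{km}_t\big)\ud t\Big]\\
&+\tfrac12\K\K'(\tilde X^i_t,t)\ud t+u(\tilde X^i_t,t)\ud t .
\end{aligned}
\label{eq:particle}
\end{equation}
The initial states have density $p^k_0$. They and the Wiener processes
$\tilde B^i$ are independent of each other and of $(\xi,W)$. A prime denotes a
spatial derivative. The gain $\K$ and the mixing control $u$ of the population
have the form given in~\cite{YBM}:
\begin{equation}
\rho\K=-\int_{-\infty}^x(h_{km}-\hat h^{km})\rho\ud y,\qquad
\rho u=\sum_l\lambda_{ml}\frac{\beta^{kl}}{\beta^{km}}
\int_{-\infty}^x(\rho-\rho^{kl})\ud y .
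\label{eq:gain}
\end{equation}

The next theorem says that the feedback loop closes: the density used to
compute the gain is the density of the particles. It is proved in
Appendices~\ref{ap:exist} and~\ref{ap:particle}.

\begin{theorem}\label{thm:cons}
Suppose A1 holds. The association filter and \eqref{eq:rho} have a
$\clZ_t$-adapted solution for all $t\ge0$, with $\beta^{km}_t>0$ and with
smooth positive densities $\rho^{km}_t$, $k\le n$. For this solution:
\begin{romannum}
\item Equation \eqref{eq:particle} has a unique strong solution, defined for
all $t\ge0$, and the conditional density of $\tilde X^i_t$ given $\clZ_t$ is
$\rho^{km}_t$.
\item If $n=1$, then $q^1_t=q^{*1}_t$, and hence $p^1_t=p^{*1}_t$, for all
$t\ge0$. \qed
\end{romannum}
\end{theorem}

From here on, ``the filter'' means the solution constructed in
Appendix~\ref{ap:exist}.

\begin{remark}\label{rem:KS}
Theorem~1 of~\cite{YHM} matches the particle density to the equation
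\[
\ud p=\clL^\dagger p\ud t+\sum_m\beta^m(h-\hat h)(\ud Z^m-\hat h\ud t)p .
\]
Test this with $h$ and take expectations. The derivative of $\E\hat h_t$ at
$t=0$ is
\[
\E\,\clL h(X_0)-\hat h_0\,{\rm Var}\,h(X_0)\sum_m\beta^m_0(1-\beta^m_0).
\]
For the true posterior $\E\hat h_t=\E h(X_t)$, so the second term must be
absent. The equation therefore fails to describe the posterior whenever
$h(X_0)$ has nonzero mean and variance.
\end{remark}

\section{Multiple Target Tracking: Comparison with the Bayes Filter}
\label{sec:multi}

\subsection{Performance Criteria}

Let $H^*_t=\E[H_t|\clZ_t]$. The signal errors of the filter, of the Bayes
filter, and of a Bayes filter that is told the association path are
\[
J_T=\E\!\int_0^T\!|H_t-\hat H_t|^2\ud t,\quad
J^*_T=\E\!\int_0^T\!|H_t-H^*_t|^2\ud t,\quad
J^\circ_T=\E\!\int_0^T\!\big|H_t-\E[H_t|A,\clZ_t]\big|^2\ud t .
\]
Then $J^\circ_T\le J^*_T$ and $J_T-J^*_T=\E\int_0^T|\hat H_t-H^*_t|^2\ud t$.
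These errors do not involve target labels. The error of the labeled posteriors
is measured by
\[
\clE_T=\sum_{k\le n}\E\,\KL(q^{*k}_T\,\|\,q^k_T),
\]
where $\KL$ is relative entropy. By Pinsker's inequality,
$\sum_{k\le n}\E\|p^k_T-p^{*k}_T\|_{L^1}^2\le2\clE_T$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Suppose A1 holds, and consider the filter of Theorem~\ref{thm:cons}.
\begin{romannum}
\item For all $1\le n\le M$, all rates $\lambda_{ml}$ and all $T>0$,
\begin{equation}
2\clE_T+(J_T-J^*_T)\le J^*_T-J^\circ_T .
\label{eq:main}
\end{equation}
In particular $J_T\le2J^*_T$.
\item Suppose also that $M\ge2$, that $h_{km}=h_k$ does not depend on $m$, and
that $\lambda_{ml}=c/(M-1)$ for $m\ne l$. With $\Gamma=e^{4\kappa^2T}$,
\begin{equation}
2\clE_T+(J_T-J^*_T)\le C:=216\,\Gamma^3(2+cT)^3e^{3cT\Gamma}.
\label{eq:many}
\end{equation}
In particular $\frac1n\sum_{k\le n}\E\|p^k_T-p^{*k}_T\|_{L^1}^2\le C/n$.
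\item The supremum of $J_T/J^*_T$, over all $T$ and all models with $n=M=2$ and
$J^*_T>0$, equals $2$. \qed
\end{romannum}
\end{theorem}

The proof is given in Appendices~\ref{ap:info}--\ref{ap:sharp}.

\begin{remark}
The difference $J^*_T-J^\circ_T$ is the price that every filter pays for not
knowing the association. By \eqref{eq:main},
$J_T-J^\circ_T\le2(J^*_T-J^\circ_T)$, so only this part of the error can be
doubled. The factor arises because an exchange moves two objects, and the
filter accounts for each of them separately.
\end{remark}

\begin{remark}
Like the theorem of~\cite{YHM}, these results concern the mean-field limit with
exact gains. Finite populations are not treated, and A1 excludes linear drifts
and sensors other than constants. The constant $C$ does not depend on $n$, $M$
or the target dynamics, but it grows very quickly with $T$. Part (iii) concerns
this filter only, and is not a lower bound for other algorithms.
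\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Track Coalescence}
\label{sec:coal}

Take $n=M=2$, two targets with the same dynamics and prior, and
$h_{km}=\alpha h$ with $h$ nonconstant. By symmetry, the JPDA-FPF equations
of~\cite{YHM} are solved by association probabilities equal to $\frac12$ and
two equal densities. That filter thus gives the same estimate for both
channels, and its signal error is at least
\[
\tfrac12\,\E\int_0^T(H^1_t-H^2_t)^2\ud t
=\alpha^2\int_0^T{\rm Var}\,h(X^1_t)\ud t .
\]
Consider instead the estimate $(Z_t-Z_{t-\delta})/\delta$, taken to be zero for
$t<\delta$. Since $H/\alpha$ is bounded and mean-square continuous, its error
is at most $\alpha^2\omega(\delta)+2T/\delta$, where $\omega(\delta)\to0$ as
$\delta\to0$. Hence $J^*_T=o(\alpha^2)$ as $\alpha\to\infty$. The ratio to the
Bayes error is therefore unbounded for the JPDA-FPF, while it is at most two
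for the balanced filter.

\subsection{Rare Exchanges}
\label{sec:rare}

Take $n=M=2$, $h_{1m}\equiv1/\sqrt2$, $h_{2m}\equiv-1/\sqrt2$ and
$\lambda_{12}=c$. Let $\chi_t=1$ if $A^1_t=1$, and $\chi_t=-1$ otherwise. Then
$\bar Z=(Z^1-Z^2)/\sqrt2$ observes $\chi$ in unit white noise. Write
$2\beta^{11}-1=\tanh\vartheta$, so that
$4\vartheta=\log(\beta^{11}\beta^{22})-\log(\beta^{12}\beta^{21})$. The terms
$S^{km}$ in \eqref{eq:logbeta} cancel, which gives
\begin{equation}
\ud\vartheta=-c\sinh(2\vartheta)\ud t+\tfrac12\ud\bar Z,\qquad
|H-\hat H|^2=(\chi-\tanh\vartheta)^2 .
\label{eq:theta}
\end{equation}
The Bayes filter obeys the same equation with $\ud\bar Z$ in place of
$\frac12\ud\bar Z$. Appendix~\ref{ap:sharp} shows that, as $c\to0$, the
long-run error rate is asymptotic to $2c\log(1/c)$ for the Bayes filter and at
least $(4-o(1))c\log(1/c)$ for the balanced filter.

\appendix

\subsection{Construction of the Filter}
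\label{ap:exist}

Fix $T$. Since $H$ is bounded, there is an equivalent measure $\P_0$ under which
$Z$ is a standard Wiener process on $[0,T]$, independent of $\xi$, and $\xi$
keeps its law. Let $\mu^k$ be the law of the path $\xi^k$. Each $\xi^k$ is Markov
with respect to the filtration of $(\xi,W)$, because $A^k$ jumps from $m$ to
$l$ at rate $\lambda_{ml}$ whichever object occupies $l$.

We seek the filter in the form of weighted path measures. Put
\begin{align}
\Theta^{km}_t(x)&=h_{km}(x)Z^m_t-\tfrac12h_{km}(x)^2t-S^{km}_t,
\label{eq:Theta}\\
\Lambda^k_t&=\exp\sum_m\int_0^t\ind{A^k_s=m}\,(\mathrm{d}\Theta^{km}_s)(X^k_s),
\label{eq:Lambda}\\
q^{km}_t(f):=\beta^{km}_t\rho^{km}_t(f)
&=\int\ind{A^k_t=m}f(X^k_t)\Lambda^k_t\ud\mu^k .
\label{eq:FK}
\end{align}
In \eqref{eq:Lambda}, $X^k_s$ is substituted for $x$ in the integrands of
$\mathrm{d}\Theta^{km}_s(x)$. In \eqref{eq:FK}, $Z$ is held fixed.

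\smallskip
\noindent{\bf One target.} Take
$S^{1m}_t=\int_0^tH^*\cdot\mathrm{d}Z-\frac12\int_0^t|H^*|^2\ud s$, the
log-likelihood of $Z$. Then \eqref{eq:FK} is the Kallianpur-Striebel
formula~\cite{BC}. Hence $q^1=q^{*1}$ and $\hat H=H^*$, and the K-S equation for
$\xi^1$ gives \eqref{eq:beta1}. This proves Theorem~\ref{thm:cons}(ii).

\smallskip
\noindent{\bf Several targets.} We first show that, for any positive weights
$\beta^{km}$,
\begin{equation}
\|\clR F\|_\infty\le(2M-1)\|F\|_\infty ,
\label{eq:Rbound}
\end{equation}
where $\|\cdot\|_\infty$ is the largest absolute entry. Write
$(\clR F)_{km}=b_k-b'_m$ and sort the $2M$ numbers $b_k,b'_m$. Suppose two
consecutive numbers differ by more than $\|F\|_\infty$. Lower all numbers above
this gap by the same small amount. The squared residual decreases for every
pair $(k,m)$ separated by the gap, and is unchanged for the other pairs. At
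least one pair is separated, so this contradicts minimality. Thus every gap is
at most $\|F\|_\infty$, and \eqref{eq:Rbound} follows.

By \eqref{eq:S} and \eqref{eq:Theta},
\begin{equation}
\ud\Theta^{km}=(h_{km}-\hat H^m)\ud I^m-\tfrac12(h_{km}-\hat H^m)^2\ud t
-\sum_l(\clR\Delta^l)_{km}\ud I^l-(\clR G)_{km}\ud t .
\label{eq:dTheta}
\end{equation}
So \eqref{eq:Lambda} is the solution of
\begin{equation}
\ud\Lambda^k=\Lambda^k(g\cdot\mathrm{d}I+r\ud t),\qquad\Lambda^k_0=1,
\label{eq:dLambda}
\end{equation}
where the following functions are evaluated at $(x,m)=\xi^k_t$:
\[
g^l=\ind{m=l}(h_{km}(x)-\hat H^m)-(\clR\Delta^l)_{km},\qquad
r=\tfrac12|g|^2-\tfrac12(h_{km}(x)-\hat H^m)^2-(\clR G)_{km}.
\]

Regard \eqref{eq:dLambda} as an equation under $\P_0$ in the Hilbert space
$\bigoplus_kL^2(\mu^k)$. The quantities $g,r,\hat H$ depend on $\Lambda$ only
through the bounded linear functionals $q^{km}_t(1)$ and $q^{km}_t(h_{km})$.
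For $0<\epsilon<1/M$, compute them with $\beta^{km}$ clipped to $[\epsilon,2]$,
and then with $\hat h^{km}=q^{km}(h_{km})/\beta^{km}$ clipped to
$[-\kappa,\kappa]$. They become Lipschitz in these functionals, uniformly in
$x$. By \eqref{eq:Rbound} they are bounded \emph{independently of $\epsilon$}.
The clipped equation has coefficients of linear growth that are Lipschitz on
bounded sets, so it has a unique global solution~\cite{DZ}. By uniqueness for
the linear equation with the same $g,r,\hat H$, this solution is a stochastic
exponential. Hence $\Lambda^k>0$, and $\E_0\sup_{t\le T}|\log\Lambda^k_t|$ is
bounded independently of $\epsilon$.

Apply It\^o's rule to $\ind{A^k_t=m}f(X^k_t)\Lambda^k_t$, $f\in C^2_b$, and
integrate over $\mu^k$, as in the derivation of the Zakai equation:
\begin{equation}
\ud q^{km}(f)=q^{km}(\clL_kf)\ud t+\sum_l\lambda_{ml}(q^{kl}-q^{km})(f)\ud t
+q^{km}(fg)\cdot\mathrm{d}I+q^{km}(fr)\ud t ,
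\label{eq:weak}
\end{equation}
with $\clL_k=0$ for clutter. Let $\tau_\epsilon$ be the first time at which some
$\beta^{km}$ leaves $(\epsilon,2)$. Before $\tau_\epsilon$ no clipping occurs,
and
\[
\rho^{km}(g^l)=(\Delta^l-\clR\Delta^l)_{km},\qquad
\rho^{km}(r)=(G-\clR G)_{km}.
\]
So $f=1$ gives \eqref{eq:beta}. By \eqref{eq:normal} and the symmetry of
$\lambda$, the row sums of $\beta$ are constant. The column sums $C_m$ satisfy
$\dot C_m=\sum_l\lambda_{ml}(C_l-C_m)$ with $C_m(0)=1$. Hence $\beta$ stays
doubly stochastic, and never reaches $2$.

Each $A^k_t$ is uniform, so Jensen's inequality gives
\[
\beta^{km}_t\ge\frac1M\exp\Big(-M\int|\log\Lambda^k_t|\ud\mu^k\Big).
\]
By Markov's inequality, $\P_0(\tau_\epsilon\le T)=O(1/\log(1/\epsilon))\to0$.
The solutions for different $\epsilon$ and $T$ agree until the smaller stopping
time or horizon. They therefore define a solution of
\eqref{eq:Theta}--\eqref{eq:FK} for all $t\ge0$.

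\smallskip
\noindent{\bf Equation for $\rho^{km}$.} For every $n$, It\^o's rule and
\eqref{eq:Theta}--\eqref{eq:FK} show that $\tilde q=e^{S^{km}}q^{km}$ satisfies
\[
\ud\tilde q(f)=\tilde q(\clL_kf)\ud t
+e^{S^{km}}\sum_l\lambda_{ml}(q^{kl}-q^{km})(f)\ud t+\tilde q(h_{km}f)\ud Z^m .
\]
The quotient rule for $\rho^{km}(f)=\tilde q(f)/\tilde q(1)$ gives the weak form
of \eqref{eq:rho}.

\smallskip
\noindent{\bf Regularity.} Let $k\le n$. By It\^o's rule,
$\Theta^{kA^k_t}_t(X^k_t)-\log\Lambda^k_t$ equals
$\int\Theta'\ud X^k+\frac12\sigma_k^2\int\Theta''\ud s$ plus the jumps of
$\Theta$ caused by jumps of $A^k$. This contains no $\mathrm{d}Z$ integral. We
may thus fix the path of $Z$ and apply It\^o's rule in $\xi^k$ alone. It follows
that the finite measures $w^m=e^{-\Theta^{km}}q^{km}$ are a weak solution of
\[
\partial_tw^m=e^{-\Theta^{km}}\clL_k^\dagger\big(e^{\Theta^{km}}w^m\big)
+\sum_l\lambda_{ml}\big(e^{\Theta^{kl}-\Theta^{km}}w^l-w^m\big),
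\qquad w^m_0=p^k_0/M .
\]
For almost every $Z$ this is a uniformly parabolic system on
$\mathbb{R}\times[0,T]$, coupled only in the zeroth-order terms. Its
coefficients and all their $x$-derivatives are bounded and H\"older continuous
in $t$.

For smooth data with bounded derivatives, such a system and its adjoint have
classical solutions with bounded continuous $x$-derivatives of every order.
They are given by a fundamental matrix with Gaussian bounds
\cite[Ch.~9]{Fr}. Testing against solutions of the adjoint identifies $w$ with
the classical solution. Since $w\ge0$ and the off-diagonal coefficients are
nonnegative, each $w^m$ is a supersolution of a scalar equation. The strong
maximum principle gives $w^m>0$. Consequently, almost surely, $\rho^{km}$ is
positive, and it and all its $x$-derivatives are bounded and continuous on
$\mathbb{R}\times[0,T]$.

\subsection{Consistency of the Particle Densities}
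\label{ap:particle}

Fix $k\le n$ and $m$, and drop these indices. The coefficients of
\eqref{eq:particle} are adapted and locally Lipschitz. Hence there is a unique
strong solution $\tilde X$ up to a possible explosion time. Let
$F(x,t)=\int_{-\infty}^x\rho_t\ud y$. By \eqref{eq:rho} and \eqref{eq:gain},
\[
\ud F=\big(-a\rho+\tfrac12\sigma^2\rho'-\rho u\big)\ud t
-\rho\K(\ud Z-\hat h\ud t).
\]
Apply the It\^o-Wentzell formula~\cite{Ku} to $V_t=F(\tilde X_t,t)$. The terms
in $a$, $u$ and $\mathrm{d}Z$ cancel, leaving
\[
\ud V=\sigma\rho\ud\tilde B+\sigma^2\rho'\ud t
+\Big[-\tfrac12\rho\K(h-\hat h)+\tfrac12\K(\rho\K)'-\K(\rho\K)'\Big]\ud t .
\]
The bracket vanishes because $(\rho\K)'=-(h-\hat h)\rho$. Define $\gamma$ by
$\gamma(F(x,t),t)=\rho_t(x)$, so that $\gamma\gamma'=\rho'$. Given the whole path
$Z$, the process $V$ is a diffusion on $(0,1)$ with uniform initial law and
generator $\mathcal{A}_t\psi=\frac12\sigma^2(\gamma^2\psi')'$. The particle can
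explode only if $V$ approaches $0$ or $1$.

Since $F'''=\rho''$ is bounded, the Landau-Kolmogorov inequalities on the
half-line $(-\infty,x]$ give
\[
\rho\le C_1F^{2/3},\qquad|\rho'|\le C_1F^{1/3},
\]
where $C_1$ depends on $Z$ and $T$. The same bounds hold with $1-F$ in place of
$F$. Choose a smooth $0\le\psi\le1$ that equals $1$ outside
$(\epsilon,1-\epsilon)$ and $0$ on $[2\epsilon,1-2\epsilon]$, with
$\psi'=O(\epsilon^{-1})$ and $\psi''=O(\epsilon^{-2})$. Then
$\int_0^1|\mathcal{A}_t\psi|\ud v=O(\epsilon^{1/3})$, uniformly in $t\le T$.

Multiply $\gamma$ by a smooth cutoff that has compact support in $(0,1)$ and
equals $1$ on $[\epsilon/2,1-\epsilon/2]$. The resulting diffusion $V^\epsilon$
has smooth compactly supported coefficients and a generator in divergence form,
so it preserves the uniform law. It agrees with $V$ until the exit time $\tau$
from $(\epsilon,1-\epsilon)$. Dynkin's formula gives
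\[
\P(\tau\le T\,|\,Z)\le\E[\psi(V^\epsilon_{\tau\wedge T})\,|\,Z]
\le4\epsilon+\int_0^T\!\!\int_0^1|\mathcal{A}_t\psi|\ud v\ud t
=O(\epsilon^{1/3}).
\]
Letting $\epsilon\to0$ shows that there is no explosion and that $V_t$ is
uniform given $Z$. So $\tilde X_t$ has density $\rho_t$ given $Z$. As $\rho_t$
is $\clZ_t$-measurable, the same holds given $\clZ_t$. This completes the proof
of Theorem~\ref{thm:cons}. \qed

\subsection{An Information Inequality}
\label{ap:info}

For $n=1$ the left sides of \eqref{eq:main} and \eqref{eq:many} vanish, so we
assume $n\ge2$ from now on. Mutual information is denoted by $\MI$. A process
written without a time index inside $\MI$ stands for its path on $[0,T]$.

Duncan's theorem~\cite{Du} states that, for a bounded signal in independent
white noise, $\MI(\xi;\clZ_t)=\frac12\E\int_0^t|H_v-H^*_v|^2\ud v$. Let $\eta$ be
any function of the path $\xi$. Apply the theorem also conditionally on $\eta$,
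and subtract. This gives
\begin{equation}
\MI(\eta;\clZ_t)=\tfrac12\int_0^te_v(\eta)\ud v,\qquad
e_v(\eta):=\E\big|\E[H_v|\eta,\clZ_v]-H^*_v\big|^2 .
\label{eq:Duncan}
\end{equation}
By Jensen's inequality, $e_v(\eta)$ increases when $\eta$ carries more
information. Two special cases are
\begin{equation}
J^*_T=2\,\MI(\xi;Z),\qquad J^*_T-J^\circ_T=2\,\MI(A;Z).
\label{eq:JI}
\end{equation}

Let $Y^m_t$ be the content of channel $m$, that is, $Y^m_t=(k,X^k_t)$ when
$A^k_t=m$.

\begin{lemma}\label{lem:master}
$\displaystyle\clE_T+\tfrac12J_T\le
\min\Big\{\sum_{k=1}^M\MI(\xi^k;Z),\ \sum_{m=1}^M\MI(Y^m;Z)\Big\}$.
\end{lemma}

\smallskip
\noindent{\bf Step 1: The weights along the true path.} As in~\cite{HW}, we use
the fact that row and column scalings contribute the same amount to every
permutation. Write $\langle F\rangle=\sum_{k,m}\beta^{km}F_{km}$. If
$\clR F=(b_k+b'_m)$, then double stochasticity and \eqref{eq:normal} give
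\[
\sum_k(\clR F)_{kA^k_t}=\sum_kb_k+\sum_mb'_m
=\langle\clR F\rangle=\langle F\rangle .
\]
Now $\langle\Delta^l\rangle=0$. Since $\clR$ is an orthogonal projection for the
weights $\beta$,
\[
\langle G\rangle=-\tfrac12\sum_{l,k,m}\beta^{km}(\clR\Delta^l)^2_{km}\le0 .
\]
Evaluate \eqref{eq:dTheta} at $(x,m)=\xi^k_t$ and sum over $k$:
\[
\ud\sum_k\log\Lambda^k
=(H-\hat H)\cdot\mathrm{d}I-\tfrac12|H-\hat H|^2\ud t-\langle G\rangle\ud t .
\]
Under $\P$ we have $\mathrm{d}I=(H-\hat H)\ud t+\mathrm{d}W$, and all integrands
are bounded. Hence
\begin{equation}
\sum_{k=1}^M\E\log\Lambda^k_T\ge\tfrac12J_T .
\label{eq:step1}
\end{equation}

\noindent{\bf Step 2: Relative entropy over one interval.} Fix $k\le M$, and put
$\mathcal{V}^k_t=\E\,\KL(q^{*k}_t\|q^k_t)$. Let $s<t$ with
$\mathcal{V}^k_s<\infty$. Let $\eta=\xi^k_{[s,t]}$, and let $\mathcal{K}$ be the
Markov kernel that gives the law of this segment from its starting point.

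The law of $\eta$ given $\clZ_s$ is $q^{*k}_s\mathcal{K}$. Let $\Pi$ be its law
given $\clZ_t$. The ratio $\Lambda^k_t/\Lambda^k_s$ depends only on $\eta$ and
$Z$. By \eqref{eq:FK} and the Markov property,
$Q=(\Lambda^k_t/\Lambda^k_s)\,q^k_s\mathcal{K}$ has time-$t$ marginal $q^k_t$.
In particular $Q$ is a probability measure. Moreover,
\[
\frac{\mathrm{d}\Pi}{\mathrm{d}Q}
=\frac{\mathrm{d}\Pi}{\mathrm{d}(q^{*k}_s\mathcal{K})}\;
\frac{\mathrm{d}q^{*k}_s}{\mathrm{d}q^k_s}(\xi^k_s)\;
\frac{\Lambda^k_s}{\Lambda^k_t}.
\]
The expected logarithm of the first factor is
$\MI(\eta;\clZ_t)-\MI(\eta;\clZ_s)$. Relative entropy decreases on passing to a
marginal, so \eqref{eq:Duncan} yields
\[
\mathcal{V}^k_t\le\E\,\KL(\Pi\|Q)
=\tfrac12\int_s^te_v(\xi^k_{[s,t]})\ud v+\mathcal{V}^k_s
-\E\log\frac{\Lambda^k_t}{\Lambda^k_s}.
\]
Start from $\mathcal{V}^k_0=0$, and sum over the intervals $[s,t]$ of a partition
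of $[0,T]$ and over $k$. With \eqref{eq:step1} this gives
\begin{equation}
\clE_T+\tfrac12J_T\le
\tfrac12\sum_{[s,t]}\int_s^t\sum_{k=1}^Me_v(\xi^k_{[s,t]})\ud v .
\label{eq:partition}
\end{equation}
The partition with a single interval gives the first bound of the lemma.

\smallskip
\noindent{\bf Step 3: From objects to channels.} Let $\Omega_{km}$ be the event
that object $k$ stays in channel $m$ throughout $[s,t]$. It belongs to both
$\sigma(\xi^k_{[s,t]})\vee\clZ_v$ and $\sigma(Y^m_{[s,t]})\vee\clZ_v$, and these
$\sigma$-algebras have the same trace on it. So the two conditional expectations
of $H_v$ agree almost surely on $\Omega_{km}$.

For fixed $k$, the events $\Omega_{km}$ cover all but $O(t-s)$ of the
probability. For fixed $m$, they are disjoint. Since $H$ is bounded,
\[
\sum_ke_v(\xi^k_{[s,t]})\le\sum_me_v(Y^m_{[s,t]})+O(t-s)
\le\sum_me_v(Y^m_{[0,T]})+O(t-s).
\]
Insert this in \eqref{eq:partition}, let the mesh tend to zero, and use
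\eqref{eq:Duncan}. This gives the second bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}(i)}
\label{ap:two}

We first show that
\begin{equation}
\sum_{k=1}^M\MI(A^k;Z)\le2\,\MI(A;Z).
\label{eq:shearer}
\end{equation}
The method is the semigroup argument of Carlen, Lieb and Loss~\cite{CLL} (see
also~\cite{BCLM}), applied at several times.

Let $f_k>0$ be functions on $\{1,\dots,M\}$. Put
$f_{k,t}(m)=\E[f_k(A^k_t)|A^k_0=m]$ and, for a permutation $\pi$,
$\Phi_t(\pi)=\prod_kf_{k,t}(\pi^k)^{1/2}$. If channels $m,l$ hold objects $k,j$
under $\pi$, put $x_{ml}=f_{k,t}(l)/f_{k,t}(m)$ and
$y_{ml}=f_{j,t}(m)/f_{j,t}(l)$. With $\mathcal{Q}$ the generator of $A$,
\[
\frac{\partial_t\Phi_t}{\Phi_t}
=\sum_{m<l}\lambda_{ml}\Big(\frac{x_{ml}+y_{ml}}2-1\Big)
\ge\sum_{m<l}\lambda_{ml}\big(\sqrt{x_{ml}y_{ml}}-1\big)
=\frac{\mathcal{Q}\Phi_t}{\Phi_t}.
\]
Hence $\E[\Phi_0(A_t)|A_0=\pi]\le\Phi_t(\pi)$. Taking all rates equal to one and
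letting $t\to\infty$ gives the corresponding inequality for a uniform
permutation.

Now fix times $0=t_0<\dots<t_j\le T$, and let $\bar A$ be the path sampled at
these times. Apply the first inequality from the last time backwards, and the
second at time $0$. For all $F_k\ge0$ we obtain
\[
\E\prod_kF_k(\bar A^k)^{1/2}\le\prod_k\big(\E F_k(\bar A^k)\big)^{1/2}.
\]
Let $P$ and $Q$ be the prior and posterior laws of $\bar A$, with marginals
$P^k,Q^k$, and take $F_k=\mathrm{d}Q^k/\mathrm{d}P^k$. The variational formula
for relative entropy gives
\[
\tfrac12\sum_k\KL(Q^k\|P^k)=\int\log\prod_kF_k^{1/2}\ud Q
\le\KL(Q\|P)+\log\int\prod_kF_k^{1/2}\ud P\le\KL(Q\|P).
\]
Take expectations and refine the sampling times along dyadic partitions. The
mutual informations increase to those of the full paths, which proves
\eqref{eq:shearer}.

Next, $X^1,\dots,X^M$ and $A$ are independent, so
\[
\sum_k\MI(X^k;Z|A^k)\le\sum_k\MI(X^k;Z,A)\le\MI(X;Z,A)=\MI(X;Z|A).
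\]
Adding \eqref{eq:shearer} and using the chain rule,
\[
\sum_k\MI(\xi^k;Z)\le2\,\MI(A;Z)+\MI(X;Z|A)=\MI(A;Z)+\MI(\xi;Z).
\]
Lemma~\ref{lem:master} and \eqref{eq:JI} now give \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
\label{ap:many}

\noindent{\bf Reduction to one channel.} Let $Z^{-m}$ denote all channels other
than $m$. Given $Y^m$, the path $Z^m$ is independent of $Z^{-m}$. So for any set
$U$ of other channels,
\[
\MI(Y^m;Z^m|Z^U)=\MI(Y^m;Z^m)-\MI(Z^U;Z^m),
\]
which decreases as $U$ grows. Therefore
\[
\sum_m\MI(Y^m;Z^m|Z^{-m})\le\sum_m\MI(\xi;Z^m|Z^1,\dots,Z^{m-1})=\MI(\xi;Z).
\]
By Lemma~\ref{lem:master}, the chain rule, \eqref{eq:JI} and the symmetry of
the channels,
\begin{equation}
2\clE_T+J_T-J^*_T\le2M\,\MI(Y^M;Z^{-M}).
\label{eq:loo}
\end{equation}

Put $N=M-1$. For deterministic signals $\theta=(\theta_1,\dots,\theta_N)$ on
$[0,T]$, let $P_\theta=\bigotimes_jP_j$ be the law of their noisy observations.
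Let $\bar P_\theta$ be the average of $P_\theta$ over all orderings of the
channels. The next lemma is related to Theorem~1.6 of Han and
Niles-Weed~\cite{HN}, which bounds the total variation distance when one
component is changed.

\begin{lemma}\label{lem:shuffle}
Let $\theta,\tilde\theta$ be bounded by $\kappa$. Suppose they agree outside a
set of $r$ channels, and differ in at most $s$ channels at any one time. Then
$\KL(\bar P_{\tilde\theta}\|\bar P_\theta)\le18r^3\Gamma^{s+2}/N$.
\end{lemma}

\noindent{\bf Proof.} We may assume that $r\ge1$ and that the set is
$\{1,\dots,r\}$. Norms are taken in $L^2(P_\theta)$. Write
$P_{\tilde\theta}=\bigotimes_j\tilde P_j$, $L_i=\mathrm{d}\tilde P_i/\mathrm{d}P_i$
and $L=L_1\cdots L_r$. By the Cameron-Martin formula, the likelihood ratio of
any two single-channel signals bounded by $\kappa$ has second moment at most
$\Gamma$, and $\|L_1\cdots L_i\|^2\le\Gamma^s$.

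Let $\mathcal{S}$ be the $\sigma$-algebra of events invariant under reordering
of the channels. Relative entropy is at most the $\chi^2$ divergence, so
\[
\KL(\bar P_{\tilde\theta}\|\bar P_\theta)\le\|\E_\theta[L-1|\mathcal{S}]\|^2 .
\]
If $r=N$ this is at most $\Gamma^s$, and we are done. Otherwise write
$L-1=\sum_{i\le r}R_i$, where $R_i=L_1\cdots L_{i-1}(L_i-1)$.

Fix $i\le r<j$, and let $\nu=\tilde P_i-P_i$. The signed product measure
$R_iP_\theta$ has, in coordinates $(i,j)$, the factor
\[
\nu\otimes P_j=\nu\otimes(P_j-P_i)+\nu\otimes P_i .
\]
Replacing the last term by $P_i\otimes\nu$ does not change the measure on
$\mathcal{S}$. Thus $\E_\theta[R_i|\mathcal{S}]=\E_\theta[\Psi_j|\mathcal{S}]$,
where
\[
\Psi_j=L_1\cdots L_{i-1}\Big[(L_i-1)\Big(1-\frac{\mathrm{d}P_i}{\mathrm{d}P_j}(z_j)\Big)
+\frac{\mathrm{d}\nu}{\mathrm{d}P_j}(z_j)\Big].
\]
The function $\Psi_j$ depends only on $z_1,\dots,z_i,z_j$, has mean zero in
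$z_j$, and satisfies $\|\Psi_j\|\le3\Gamma^{s/2+1}$. So
$\Psi_{r+1},\dots,\Psi_N$ are orthogonal. Averaging them gives
\[
\|\E_\theta[R_i|\mathcal{S}]\|\le3\Gamma^{s/2+1}(N-r)^{-1/2}.
\]
Sum over $i$, square, and use $1/(N-r)\le(r+1)/N\le2r/N$. \qed

\smallskip
\noindent{\bf Coupling.} We realize the association process as follows. Place
$N$ carriers on channels $1,\dots,N$ in uniformly random order, and exchange
each pair at rate $c/N$. Independently, draw a uniform object $k_0$ for channel
$M$. Carrier $j$ starts with object $j$, except that carrier $k_0$ starts with
object $M$ if $k_0<M$. At the times of an independent Poisson process of rate
$c$, choose a carrier uniformly and exchange its object with that of channel
$M$. This produces the law of $A$.

Let $U$ consist of the carriers chosen during $[0,T]$, together with $k_0$ if
$k_0<M$. Put $s=|U|$. Let $\clG$ be generated by $k_0$, the Poisson times, the
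chosen carriers, and the paths $X^j$ for $j\in U\cup\{M\}$. Then $Y^M$ is
$\clG$-measurable.

Let $\tilde\theta$ be the actual signals on channels $1,\dots,N$. Let $\theta$
be the signals obtained when each carrier $j$ emits $h_j(\check X^j_t)$ at all
times. Here $\check X^j=X^j$ for $j\notin U$, and $\check X^j$ is an independent
copy of $X^j$ for $j\in U$. Then $\theta$ is independent of $\clG$.

The motion of the carriers is independent of everything else, and its law is
invariant under reordering of the channels. So the law of $Z^{-M}$ given $\clG$
is $\E[\bar P_{\tilde\theta}|\clG]$, while $\E[\bar P_\theta|\clG]$ is
deterministic. By joint convexity of relative entropy and
Lemma~\ref{lem:shuffle},
\[
\MI(Y^M;Z^{-M})
\le\E\,\KL\big(\E[\bar P_{\tilde\theta}|\clG]\,\big\|\,\E[\bar P_\theta|\clG]\big)
\le\E\,\KL(\bar P_{\tilde\theta}\|\bar P_\theta)
\le\frac{18\Gamma^2}{N}\,\E[r^3\Gamma^s],
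\]
where $r$ is the number of channels visited by the carriers in $U$.

Each exchange involving a carrier in $U$ adds at most one visited channel. So,
given $U$, the excess $r-s$ is at most a Poisson variable of mean at most $scT$.
A Poisson variable of mean $\mu$ has third moment at most $(1+\mu)^3$, and
$r=0$ when $s=0$. Hence
\[
\E[r^3|U]\le s^3(2+cT)^3\le3^s(2+cT)^3 .
\]
Finally, $s-1$ is at most a Poisson variable of mean $cT$, so
$\E(3\Gamma)^s\le3\Gamma e^{3cT\Gamma}$. Substituting in \eqref{eq:loo} and
using $M/N\le2$ gives \eqref{eq:many}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}
\label{ap:sharp}

Consider the model of Sec.~\ref{sec:rare}, and put $\ell=\frac12\log(1/c)$.
Limits are taken first as $T\to\infty$ and then as $c\to0$.

\smallskip
\noindent{\bf The Bayes filter.} The conditional mean $y_t=\E[\chi_t|\clZ_t]$
satisfies $\ud y=-2cy\ud t+(1-y^2)(\ud\bar Z-y\ud t)$~\cite{Wo}. This diffusion
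is ergodic on $(-1,1)$. In the variable $v=\operatorname{artanh}y$, its
invariant density is proportional to $\cosh^2\!v\;e^{-2c\cosh^2v}$. The
conditional squared error is $1-y^2=\cosh^{-2}v$. Hence
\begin{equation}
\lim_{T\to\infty}\frac{J^*_T}T
=\frac{\int e^{-2c\cosh^2v}\ud v}{\int\cosh^2\!v\;e^{-2c\cosh^2v}\ud v}
\sim\frac{2\ell}{1/(2c)}=4c\ell .
\label{eq:wonham}
\end{equation}

\noindent{\bf The balanced filter.} By \eqref{eq:theta}, the process
$\varphi=\chi\vartheta$ starts at $0$ and has generator
\[
\mathcal{A}f(\varphi)=\big(\tfrac12-c\sinh2\varphi\big)f'(\varphi)
+\tfrac18f''(\varphi)+c\big(f(-\varphi)-f(\varphi)\big).
\]
The squared error is $(1-\tanh\varphi)^2$. Since
$\mathcal{A}\varphi^2\le|\varphi|+\frac14-2c|\varphi|^3$, Dynkin's formula and
Jensen's inequality show that $\frac1T\int_0^T\E|\varphi_t|\ud t=O(c^{-1/2})$,
uniformly in $T$.

Fix $0<\epsilon<\frac14$. Choose a convex $C^2$ function $f$ with $f'=-1$ on
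$(-\infty,(1-2\epsilon)\ell]$, $f=0$ on $[(1-\epsilon)\ell,\infty)$ and
$f''\le2/(\epsilon\ell)$. For $\varphi\le(1-\epsilon)\ell$ we have
$c\sinh2\varphi\le c^\epsilon$. So, for small $c$,
\[
\mathcal{A}f\le-\tfrac14\ind{\varphi\le(1-2\epsilon)\ell}
+\frac1{4\epsilon\ell}+2c|\varphi| .
\]
As $f\ge0$, the expected fraction of time with $\varphi\le(1-2\epsilon)\ell$ is
$o(1)$. Jumps occur at the constant rate $c$. Hence the expected number of jumps
in $[0,T]$ that land below $-(1-2\epsilon)\ell$ is $(1-o(1))cT$.

After such a jump, consider the next interval of length
$\tau=2(1-4\epsilon)\ell$. With conditional probability $1-o(1)$, it contains no
further jump and the Wiener part of $\varphi$ oscillates on it by at most
$\epsilon\ell/2$. Above the level $-(1-2\epsilon)\ell$ the drift is at most
$\frac12+c^\epsilon$. On this event, for small $c$ and throughout the interval,
\[
\varphi\le-(1-2\epsilon)\ell+\big(\tfrac12+c^\epsilon\big)\tau
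+\tfrac12\epsilon\ell\le-\epsilon\ell .
\]
The squared error there is $4-o(1)$. These intervals are disjoint, so
\[
\liminf_{T\to\infty}J_T/T\ge(1-o(1))\,8(1-4\epsilon)\,c\ell .
\]
Compare with \eqref{eq:wonham} and let $\epsilon\to0$. The supremum of
$J_T/J^*_T$ is at least $2$, and by part (i) it equals $2$. \qed

\end{document}
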